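# Learning to Reason by Growing Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Learning to Reason framework, an agent must learn which formulas follow from an unknown Boolean function $W$. Khardon and Roth showed that partial observations suffice for this, given suitable membership oracles and feedback on errors, when the queries are CNF formulas in which every clause has at most $\log n$ literals or at most a constant number of positive literals. Their learner is polynomial in the number $n$ of variables, the DNF size of $W$ and the size of the queries.

We give a short, self-contained proof of this theorem, with the same oracles and for all three of their interpretations of partial assignments. The learner lists clauses that $W$ does not imply, and greedily enlarges each clause before listing it. The mistake bound follows by counting the possible results, without the monotone theory or characteristic models. Their companion theorem on entailment oracles follows from the same count.

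## 1 Introduction

A learner may be judged by the labels it predicts, or by the conclusions it draws. The *Learning to Reason* framework (Khardon and Roth, 1997) takes the second view. The world is a Boolean function $W$, and the learner, after interacting with it, has to decide for queries $\alpha$ whether $W\models\alpha$.

Khardon and Roth (1999) studied this task when observations are partial. Their strongest on-line result, Theorem 6.8, concerns *common* queries, which mix clauses of logarithmic size with Horn and $k$-quasi-Horn clauses for a constant $k$. Given membership oracles, and counterexamples for two of the three interpretations, such queries can be answered with a number of mistakes polynomial in $n$ and the DNF size of $W$. Their Theorem 6.9 is a batch version for entailment oracles.

The simplest earlier proof we know is theirs, and it has several layers. Partial observations are completed in order to simulate a learner for total assignments (Khardon and Roth, 1997). That learner rests on the theorem that characteristic models support deduction (Khardon and Roth, 1996), which in turn rests on the monotone theory (Bshouty, 1995). Short clauses also require explicit universal sets (Naor and Naor, 1993).

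Here we argue directly with clauses. We fix a small family of clauses of length $n$ such that every common clause lies inside one of them. After a mistake, the learner takes a clause of the query that is not implied, grows it inside a member $C$ of the family until an oracle test stops it, and lists the result. The result is new, since it contains a clause that the list had missed. It also equals $C\setminus t$ for a term $t$ of $W$, so there are few possible results. This is the whole analysis. It uses no order on assignments, no monotone extensions and no theorem on model based reasoning. Under the existential interpretation it also needs no completion to total assignments.

The ingredients have earlier sources. A list of non-implied clauses is the representation used for $k$-CNF queries by the algorithm *A-NIMP* of Khardon and Roth (1999), and we also follow them in handling counterexamples and entailment membership queries. Greedy search with membership queries goes back to the learning of monotone DNF (Valiant, 1984; Angluin, 1988). With total membership queries, our growth step is the walk of Bshouty (1995) written in terms of clauses, and charging its endpoints to terms is his idea. With partial membership queries, it corresponds to the generalization step of Feldman and Shoham (2022). The family used for short clauses is the powering construction of Alon, Goldreich, Håstad, and Peralta (1992), for which we check the one property needed without passing through small-bias distributions. Our contribution is the short route from these ingredients to the theorem.

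Sections 2 and 3 recall the definitions. Section 4 contains the algorithm and all the proofs, and Section 5 concludes.

## 2 Reasoning

Let $W:\{0,1\}^n\to\{0,1\}$, where $n\ge2$. A *model* of $W$ is an assignment $x$ with $W(x)=1$, and $W\models\alpha$ means that all models of $W$ satisfy $\alpha$.

We treat terms and clauses as sets of literals with no complementary pair; tautological clauses are deleted from queries. A clause is *full* if it contains a literal of every variable. For the analysis only, we fix a smallest DNF for $W$. Its terms are the *terms of $W$*, and $s$ is their number.

**Definition 2.1** *Fix a constant $k\ge1$. A clause is* common *if it has at most $\log_2 n$ literals or at most $k$ positive literals. The class $\mathcal Q_C$ of* common queries *consists of the conjunctions of common clauses.*

Queries are presented as such conjunctions. Remark 4.5 shows that any equivalent CNF would do as well.

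## 3 The Learning to Reason Framework

The definitions in this section are those of Khardon and Roth (1999).

### 3.1 The Interface

A *partial assignment* is a vector $v\in\{0,1,*\}^n$. The value of a function $f$ at $v$ is determined by one of three interpretations, fixed in advance.

1. **Universal:** $f(v)=1$ if and only if every total extension of $v$ satisfies $f$.
2. **Existential:** $f(v)=1$ if and only if some total extension of $v$ satisfies $f$.
3. **Abbreviated:** $f(v)=1$ if and only if the extension of $v$ by zeros satisfies $f$.

For a clause $c$, let $y_c$ be the partial assignment that makes the literals of $c$ false and has $*$ elsewhere.

**Definition 3.1** *The membership oracle $MQ$ returns $W(x)$ for a total assignment $x$, and $PMQ$ returns $W(v)$ for a partial assignment $v$. The reasoning oracle $RQ$ presents an arbitrary $\alpha\in\mathcal Q_C$, receives the learner's answer as to whether $W\models\alpha$, and reports whether it was right. The oracle $RQC$ does the same, and after a wrong "Yes" also supplies a partial assignment $v$ with $W(v)=1$ and $\alpha(v)=0$.*

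**Definition 3.2** *Given a clause $c$, the oracle $EnMQ$ reports whether $W\models c$. Given a function $h$, the oracle $EnEQ$ returns a query in $\mathcal Q_C$ implied by exactly one of $h$ and $W$, or reports that there is none.*

### 3.2 The Learning to Reason Task

Below, "polynomial" means polynomial in $n$, $s$ and the size of the largest query received.

**Definition 3.3** *A* Mistake Bound Learn to Reason *(MB-L2R) algorithm makes polynomially many mistakes on any sequence of queries from the reasoning oracle, and takes polynomial time for each answer and each update. An* Exact Learn to Reason *(E-L2R) algorithm uses its oracles for polynomial time, and then answers every query correctly in polynomial time. Neither may consult an oracle while answering a query.*

## 4 L2R with Partial Assignments

### 4.1 A Small Family of Full Clauses

Put $N=(n+1)^k+4n^4$.

**Lemma 4.1** *One can list, in time polynomial in $n$, a family $\mathcal C$ of at most $N$ full clauses such that every common clause is a subset of one of them.*

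**Proof:** First include the full clauses with at most $k$ positive literals. There are at most $(n+1)^k$ of them, and any clause with at most $k$ positive literals extends to one by adding negative literals.

Next let $K$ be a field with $q$ elements, where $q$ is the power of two with $n^2\le q<2n^2$. It can be built by exhaustive search for an irreducible polynomial. For each $a\in K$ and each $\mathbb F_2$-linear map $\lambda:K\to\mathbb F_2$, include the full clause whose $i$th literal is $x_i$ if $\lambda(a^i)=1$ and $\overline{x_i}$ otherwise. This adds at most $q^2<4n^4$ clauses.

Let $c$ be a clause on the variables indexed by $S$, where $|S|\le\log_2 n$. There are fewer than $n$ polynomials $\sum_{i\in T}X^i$ with $\emptyset\ne T\subseteq S$, and each has at most $n$ roots. Hence some $a\in K$ is a root of none of them. This says that the powers $a^i$, $i\in S$, are linearly independent over $\mathbb F_2$. We may therefore prescribe the values of $\lambda$ on these powers to match the signs in $c$. ■

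### 4.2 Growing a Clause

Let $C$ be a full clause and let $d\subseteq C$. Write $x(C,d)$ for the total assignment that makes the literals of $d$ false and those of $C\setminus d$ true. The learner uses one of two tests, each costing one oracle call.

- The *partial test* accepts $d$ if some model of $W$ falsifies $d$. This is the call $PMQ(y_d)$ under the existential interpretation.
- The *total test* accepts $d$ if $x(C,d)$ is a model of $W$. This is a call to $MQ$.

An accepted $d$ is *maximal* if the same test accepts no $d\cup\{\ell\}$ with $\ell\in C\setminus d$.

**Lemma 4.2** *For either test, if $d$ is maximal then $d=C\setminus t$ for some term $t$ of $W$. Moreover, $x(C,d)$ is a model of $W$, so $W\not\models d$.*

**Proof:** Since $d$ is accepted, some model $x$ of $W$ falsifies it; for the total test take $x=x(C,d)$. Let $t$ be a term of $W$ satisfied by $x$. At $x$ the literals of $t$ are true and those of $d$ are false, so $d\subseteq C\setminus t$.

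Suppose that some $\ell\in C\setminus t$ is missing from $d$. In $x$, set the variable of $\ell$ so that $\ell$ is false. The resulting assignment still satisfies $t$, because $\ell\notin t$, and it falsifies $d\cup\{\ell\}$. For the total test it is exactly $x(C,d\cup\{\ell\})$. Thus $d\cup\{\ell\}$ is accepted, a contradiction.

Hence $d=C\setminus t$. The literals of $C\setminus d$ then lie in $t$ and are true at $x$, so $x=x(C,d)$. ■

### 4.3 Using Membership Oracles

Figure 1 gives the learner. The interpretation affects only step 1.

> **Algorithm Grow**
>
> Keep a list $L$ of clauses, initially empty.
>
> *Answer:* On a query $\alpha$, say "No" if some clause of $\alpha$ is a subset of a member of $L$. Otherwise say "Yes".
>
> *Update, after a wrong "Yes":*
>
> 1. Find a starting clause $d$.
>    - *Existential:* Using $PMQ$, find a clause $c$ of $\alpha$ with $W\not\models c$. Choose $C\in\mathcal C$ containing $c$. Set $d=c$ and use the partial test.
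>    - *Abbreviated or universal:* Extend the counterexample to a model $x$ of $W$ that falsifies a clause $c$ of $\alpha$. Choose $C\in\mathcal C$ containing $c$. Let $d$ consist of the literals of $C$ that are false at $x$, and use the total test.
> 2. While $d\cup\{\ell\}$ is accepted for some $\ell\in C\setminus d$, add $\ell$ to $d$.
> 3. Add $d$ to $L$.

Figure 1: The Algorithm Grow

**Theorem 4.3 (Khardon and Roth, 1999, Theorem 6.8)** *For every class of world functions, Grow is a deterministic MB-L2R algorithm for common queries, when given*

*(1) $RQC$ and $MQ$, under the abbreviated or the universal interpretation; or*

*(2) $RQ$ and $PMQ$, under the existential interpretation.*

*It makes at most $sN$ mistakes, where $s$ is the DNF size of $W$. Each answer and each update takes time polynomial in $n$, $s$ and the size of the query.*

**Proof:** We first check that, after a wrong "Yes", step 1 can be carried out and gives an accepted $d$ with $c\subseteq d\subseteq C$. In the existential case, $W\not\models\alpha$ means that some clause $c$ of $\alpha$ is not implied, and the calls $PMQ(y_c)$ find one. In the abbreviated case, $x$ is the counterexample $v$ filled with zeros. In the universal case, $\alpha(v)=0$ means that some clause $c$ of $\alpha$ has no literal made true by $v$. Let $x$ be any extension of $v$ that falsifies $c$; it is a model of $W$ because $W(v)=1$. In the last two cases $c\subseteq d$ and $x(C,d)=x$, so $d$ is accepted.

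By Lemma 4.2, $W$ implies no member of $L$, and hence no subset of a member. Therefore "No" is always right, and every mistake triggers an update.

The clause added in an update contains $c$. It was not already in $L$, or the answer would have been "No". By Lemma 4.2 it is one of the at most $sN$ sets $C\setminus t$, with $C\in\mathcal C$ and $t$ a term of $W$. So there are at most $sN$ mistakes.

For a query with $m$ clauses, an answer takes at most $msN$ subset tests. An update takes one search through $\mathcal C$ and at most $m+n^2$ membership queries. ■

### 4.4 Using Entailment Queries

**Theorem 4.4 (Khardon and Roth, 1999, Theorem 6.9)** *For every class of world functions, there is an E-L2R algorithm for common queries that uses $EnEQ$ and $EnMQ$. It calls $EnEQ$ at most $sN+1$ times, and is polynomial in $n$, the DNF size $s$ and the size of the queries.*

**Proof:** The partial test is a call to $EnMQ$ with the answer negated, so the existential update of Grow is available. Let $h$ be the DNF whose models are the points $x(C,d)$ reached at the ends of the updates so far, and submit $h$ to $EnEQ$.

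By Lemma 4.2, $h\models W$. A returned query $\alpha$ must therefore have $h\models\alpha$ and $W\not\models\alpha$. No clause of $\alpha$ lies inside a listed $d$, since the point $x(C,d)$ would falsify it. Thus Grow errs on $\alpha$. Perform its update and repeat.

After at most $sN$ updates, $EnEQ$ reports that $h$ and $W$ imply the same common queries. From then on, answer each query by evaluating it on the at most $sN$ models of $h$. ■

Khardon and Roth point out that their use of $EnMQ$ on arbitrary clauses is stronger than its use on Horn clauses by Frazier and Pitt (1993). If the queries, including those returned by $EnEQ$, are all Horn, we can take $\mathcal C$ to be the $n+1$ full Horn clauses. The algorithm then asks $EnMQ$ about Horn clauses only.

**Remark 4.5** Both bounds also hold if $\alpha$ arrives as an arbitrary CNF that is merely equivalent to a common query. In this setting, store the points $x(C,d)$, and say "Yes" exactly when they all satisfy $\alpha$. They are models of $W$, so "No" remains correct.

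After a mistake, obtain a model $x$ of $W$ that falsifies $\alpha$. With $RQC$ this is done as before. With $PMQ$ or $EnMQ$, find a non-implied clause $c$ of $\alpha$ and fill the stars of $y_c$ one at a time, keeping the existential value of $W$ equal to 1, as Khardon and Roth do. Then, for every $C\in\mathcal C$, grow the set of literals of $C$ false at $x$ using the total test, which these oracles can also answer, and store the final point.

The assignment $x$ falsifies some common clause implied by $\alpha$. For a $C$ containing that clause, the stored point falsifies $\alpha$ and so is new. All stored points have the form $x(C,C\setminus t)$, which again gives at most $sN$ updates.

## 5 Conclusions

We have given a direct proof that common queries can be learned from partial observations, with the oracles of Khardon and Roth, in time polynomial in $n$, the DNF size of the world and the size of the queries. Each mistake reveals a new set of the form $C\setminus t$, and there are only polynomially many such sets. The class of queries enters only through Lemma 4.1, so the argument applies to any class of clauses covered by a family of full clauses that can be listed in polynomial time.
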